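# Identifying the optimal partition of a linear program from K starting points, one of them roughly correct, with O(log K) Newton systems

Claude

*Autonomous unpublished manuscript*

This paper studies a linear program that comes with a list of $K$ primal-dual starting points, which need not be feasible. We assume that one of them, not identified, agrees with an optimal primal-dual pair up to a constant factor in every coordinate. We show that $O(\log K)$ Newton systems and one further linear system then give the exact optimal value. They also give the optimal partition if that pair is strictly complementary, and the exact solution if the optimal pair is unique. The count does not depend on the dimension or on the data. For finding the partition, its order is best possible among deterministic algorithms that see the program only through Newton systems. A second algorithm handles exponentially long lists with polynomial work. It assumes only that some sum of $k$ of the starting points is correct up to a constant factor, and it uses $k^3$ Newton systems up to logarithmic factors. As a consequence, if an optimal vector $x^*-s^*$ has boundedly many monotone pieces and its nonzero entries are polynomially bounded above and below in magnitude, then the optimal value is found from a cold start with polylogarithmically many Newton systems, whatever the constraint matrix. Arithmetic is exact throughout.

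**Keywords:** Linear program, warm start, infeasible start, Newton method, optimal partition, description length.

## 1. Introduction

We are concerned with the pair of linear programs

$$\text{P:}\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad\qquad \text{D:}\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},$$

where $A$ is $m\times n$. Freund [6] proposed that the starting point be treated as part of the input, and that the complexity of an algorithm be governed by the distance from that point to an optimal solution. His iteration bound grows linearly with a scaled measure $\delta_1$ of infeasibility and logarithmically with a coordinatewise ratio $\delta_2$ between an optimal solution and the start. It also carries factors $\sqrt n$ and $n$. He observed that a "hot" start built on a wrong guess of the basis can make the bound very poor.

A user who cannot make one good guess can often make many guesses, one of which is good. The guesses may be solutions of earlier instances, the outputs of a predictor, or all the ways of modifying one start in a few places. This suggests measuring the distance to the solution in *bits*: how much information is needed to single out a rough approximation of it? The purpose of this paper is to show that this quantity alone controls the number of Newton systems.

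Call a nonnegative pair $z=(x,s)$ a *$C$-guess* of an optimal pair $z^*=(x^*,s^*)$ if $tz\le z^*\le Ctz$ for some scalar $t>0$. Our algorithms return an index set that contains the support of $x^*$ and avoids the support of $s^*$. One linear system then gives the optimal value, and gives $z^*$ itself when the optimal pair is unique. For fixed $C$ the results are as follows.

1. If a list of $K$ complementary pairs contains a $C$-guess, then $O(\log K)$ Newton systems suffice (theorem 5.1). The bound involves no dimension, condition number or tolerance. The remaining work is polynomial in the size of the list. For programs with a unique optimal pair, the number of Newton systems is therefore at most linear in the description length, or the entropy, of a $C$-guess (corollary 5.2).

2. If only some sum of $k$ members of the list is a $C$-guess, then $k^3$ Newton systems suffice, up to logarithmic factors in $n$, $K$ and the ratio of the largest to the smallest positive entry in the list. The remaining work is still polynomial (theorem 5.3). This covers starts that are wrong on a few unknown intervals of indices, and cold starts for programs with a piecewise monotone solution (corollaries 5.4 and 5.5).

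3. In the setting of item 1 with $C=2$, a deterministic algorithm that sees the program only through Newton systems needs $\Omega(\log K)$ of them to find the optimal partition (theorem 5.6).

The method does not follow a central path. Each starting point is complementary, so the complementarity gap of a weighted sum of starting points measures only their disagreement with one another. We solve Newton systems at that sum. The result is a linear equation that every optimal pair satisfies, and that is violated, by more than a factor $C$ can explain, by starting points accounting for a fixed share of the disagreement. Those points are discarded.

The classical bound for path-following methods is $O(\sqrt n\log(1/\varepsilon))$ Newton systems, see Renegar [16] and, for infeasible starts, Ye, Todd and Mizuno [18]. Lee and Sidford [9] replace $n$ by the rank of $A$, up to logarithmic factors. The warm-start analyses of Freund [6] and of Yıldırım and Wright [19] concern a single start, and their bounds retain a power of $n$. Jiang, Kyng and Zöcklein [8] solve general programs in essentially matrix multiplication time. Their method forms explicit $n\times n$ projection matrices, each of which amounts to $n$ Newton systems. Our results do not improve their running time for dense data. They are relevant when a single Newton system is cheap, as it is for many sparse and structured programs.

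Lists of candidate active sets are used by Misra, Roald and Ng [13] and by Bertsimas and Stellato [1], and the candidates are tested one at a time. Portfolios of predictions were studied by Dinitz et al. [5]. Blum and Srinivas [2] run a warm-start algorithm from $K$ predictions at a cost factor $O(K)$, and note that this factor is unavoidable without further structure. Theorem 5.1 shows that linear programming has such structure.

Several ingredients are borrowed. The orthogonality relation that we use is that of the self-dual system of Goldman and Tucker [7]; it also underlies the estimates of Mizuno [14] and Freund [6]. Our inner iteration is a damped Peaceman–Rachford iteration [11], and a related fixed-point equation appears in [8]. Drawing conclusions about a solution from an almost nonnegative vector in a subspace is the idea of Chubanov's method [3]. The outer loops use Sinkhorn scaling [17], elimination of hypotheses as in Littlestone [12], and the reweighting argument of Clarkson [4]. The recent strongly polynomial algorithms (see Li, Tang and Fang [10], who build on work of OpenAI) also keep weights on hypotheses about signs and magnitudes and use diagonal scalings as queries. Their bounds are polynomials of high degree in the dimension. The new ingredient here is a cut whose efficiency is independent of the dimension (theorem 3.1).

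Section 2 defines Newton systems and the measure of closeness. Section 3 describes the cut, section 4 presents the two algorithms, and section 5 contains the complexity results. Sections 6, 7 and 8 supply the deferred proofs. Section 9 discusses the scope of the results.

### Notation

The vector of ones is $e$, the $j$th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean norm. Inequalities and absolute values of vectors are taken coordinatewise. We write $g=g^+-g^-$ for the decomposition of a vector or scalar into its positive and negative parts. For pairs $z=(x,s)$ and $z'=(x',s')$ in $\mathbb R^n\times\mathbb R^n$ we set

$$\langle z,z'\rangle=x^Ts'+s^Tx',\qquad W(z)=x^Ts=\tfrac12\langle z,z\rangle .$$

The form $\langle\cdot,\cdot\rangle$ is symmetric and bilinear, and it is nonnegative on nonnegative pairs.

## 2. Newton systems and the measure of closeness to an optimal solution

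We assume that $A$ has rank $m$ and that P and D have optimal solutions. An *optimal pair* is a pair $z^*=(x^*,s^*)$ in which $x^*$ solves P and $s^*$ is the slack vector of a solution of D. It is *strictly complementary* if $x^*+s^*>0$. Such a pair always exists [7]. All such pairs have the same supports, and these form the *optimal partition*.

### 2.1. NEWTON SYSTEMS

Let $\Delta$ be a positive diagonal matrix, let $r\in\mathbb R^n$, and let $\tau\in\{0,1\}$. The *Newton system* $(\Delta,r,\tau)$ is

$$Ax=\tau b,\qquad A^Ty+s=\tau c,\qquad x+\Delta s=r, \tag{2.1}$$

and its *answer* is the pair $(x,s)$. This is the system solved at each iteration of a primal-dual interior-point method. It reduces to one linear system with the matrix $A\Delta A^T$. We count every right-hand side as a separate Newton system, even when the matrix is reused.

Let

$$\mathcal H=\{(x,s): Ax=\tau b,\ A^Ty+s=\tau c,\ c^Tx=b^Ty\ \text{ for some } y\in\mathbb R^m,\ \tau\in\mathbb R\}.$$

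This is a linear subspace, and it contains every optimal pair.

**PROPOSITION 2.1**

(i) $\langle z,z'\rangle=0$ for all $z,z'\in\mathcal H$.

(ii) For each $\Delta$ and $r$ there is exactly one $(x,s)\in\mathcal H$ with $x+\Delta s=r$. It can be computed from the answers to $(\Delta,r,0)$ and $(\Delta,0,1)$.

*Proof*

For (i), we have $x^Ts'=\tau'c^Tx-\tau b^Ty'$ and $s^Tx'=\tau c^Tx'-\tau'b^Ty$. These sum to zero.

For uniqueness in (ii), the difference of two solutions satisfies $x=-\Delta s$ and, by (i), $x^Ts=0$. Hence it is zero.

For existence, let $(x^0,y^0,s^0)$ and $(x^1,y^1,s^1)$ solve $(\Delta,r,0)$ and $(\Delta,0,1)$, with answers $z^0$ and $z^1$. Substitution gives

$$c^Tx^0-b^Ty^0=\langle z^0,z^1\rangle,\qquad c^Tx^1-b^Ty^1=W(z^1)=-(s^1)^T\Delta s^1 .$$

If $W(z^1)\neq0$, the required pair is $z^0-\big(\langle z^0,z^1\rangle/W(z^1)\big)z^1$. Otherwise $z^1=0$, and the required pair is $z^0$. □

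### 2.2. CANDIDATES AND GUESSES

A *candidate* is a pair $z=(x,s)\ge0$ with $x^Ts=0$. It need not satisfy any equation of P or D. The *range* of a list of candidates is the ratio of the largest to the smallest positive entry in the list.

For $C\ge1$, the pair $z$ is a *$C$-guess of the optimal pair $z^*$* if

$$tz\le z^*\le Ctz\quad\text{for some } t>0. \tag{2.2}$$

Condition (2.2) is a two-sided version of Freund's measure $\delta_2$. It allows every nonzero coordinate to be wrong by a constant factor at the same time. The relative Euclidean error of a guess can thus be of order $\sqrt n$, whereas a short step of an interior-point method tolerates an error of order 1.

Every element of $\mathcal H$ gives a test that all $C$-guesses pass.

**PROPOSITION 2.2**

For $g\in\mathcal H$ define the linear function

$$f_g(z)=\langle z,g^+\rangle-C\langle z,g^-\rangle .$$

If $z$ is a $C$-guess, then $f_g(z)\le0$.

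*Proof*

By proposition 2.1(i) and (2.2), $0=\langle z^*,g^+\rangle-\langle z^*,g^-\rangle\ge t f_g(z)$. □

### 2.3. WHAT THE ALGORITHMS RETURN

A set $B\subseteq\{1,\dots,n\}$ *separates* the optimal pair $z^*$ if $x^*_j=0$ for $j\notin B$ and $s^*_j=0$ for $j\in B$.

**PROPOSITION 2.3**

Suppose that $B$ separates $z^*$.

(i) The system $A_Bx_B=b$ is solvable, and $c_B^Tx_B$ is the optimal value for every solution $x_B$.

(ii) If $z^*$ is strictly complementary, then $B$ and its complement form the optimal partition.

(iii) If the optimal pair is unique, then $A_B$ is square and nonsingular, and $z^*$ is the corresponding basic solution.

*Proof*

The vector $x^*_B$ solves the system in (i). Since $c_B=A_B^Ty^*$, every solution has $c_B^Tx_B=b^Ty^*$. Assertion (ii) is immediate.

In (iii), the unique pair is strictly complementary. If $A_Bd=0$, then $x_B^*+\varepsilon d$ is optimal for small $\varepsilon$, so $d=0$. If $A_B^Tw=0$, then $y^*+\varepsilon w$ is optimal for small $\varepsilon$, so $A^Tw=0$ and $w=0$. □

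## 3. The cut

Let $\bar z$ be a nonnegative combination of candidates. Then $W(\bar z)>0$ exactly when two of the candidates used disagree, in the sense that one has $x_j>0$ and the other has $s_j>0$ for some $j$. The following procedure turns this disagreement into a test.

**PROCEDURE CUT** $(\bar z,\delta,\theta)$

The input satisfies $\bar z\ge0$, $W(\bar z)>0$, $0<\delta\le\frac12$ and $0<\theta\le1$.

**Step 0.** *(Initialize)* Set

$$\sigma=\min\Big\{1,\ \frac{\delta\theta^2W(\bar z)}{90(\|\bar z\|_1+2n)}\Big\},\qquad \tilde z=(\tilde x,\tilde s)=\bar z+\sigma(e,e).$$

Set $\Delta=\operatorname{diag}(\tilde x_j/\tilde s_j)$, $r=\tilde x$, and $T=\lceil(2/\delta)\ln(2/\delta)\rceil$.

**Step 1.** *(Iterate)* Do the following $T+1$ times: find $g=(g_x,g_s)\in\mathcal H$ with $g_x+\Delta g_s=r$, and then set

$$r\leftarrow\tilde x+(1-\delta/2)\,|g_x-\Delta g_s| .$$

**Step 2.** *(Stop)* Return the last $g$ found.

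The shift $\sigma$ serves only to make $\Delta$ well defined. By proposition 2.1, the procedure uses $T+2$ Newton systems, all with the same matrix.

**THEOREM 3.1**

Let $g$ be returned by CUT$(\bar z,\delta,\theta)$, and let $\Sigma=\langle\bar z,g^+\rangle$. Then $\Sigma>0$, and

(i) $\langle\bar z,g^-\rangle\le\delta\Sigma$;

(ii) if $0\le z'\le\bar z$ and $\langle z',g^+\rangle\ge\theta\Sigma$, then $\langle z',\bar z\rangle\ge\delta\theta^2W(\bar z)/10$.

Part (i) says that $g$ is almost nonnegative as seen from $\bar z$. Part (ii) says that its positive part cannot be concentrated on candidates that contribute little to the disagreement. Neither statement involves $n$. The theorem is proved in section 6.

## 4. The algorithms

Both algorithms take a list $z^1,\dots,z^K$ of candidates $z^i=(x^i,s^i)$, with $K\ge2$ and range $R$. Both maintain a set $I$ of live indices.

### 4.1. ONE MEMBER OF THE LIST IS A GUESS

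The *conflict graph* on $I$ joins $i$ and $j$ when $\langle z^i,z^j\rangle>0$. It has no loops. Let $d_i$ be the degree of $i$, and let $E$ be the number of edges.

**ALGORITHM LIST** $(z^1,\dots,z^K,C)$

**Step 0.** *(Initialize)* Set $I=\{1,\dots,K\}$.

**Step 1.** *(Test)* If $E=0$, return $B=\bigcup_{i\in I}\operatorname{supp}x^i$.

**Step 2.** *(Balance)* Find $\lambda\ge0$ such that $\bar z=\sum_{i\in I}\lambda_iz^i$ satisfies

$$d_i/2\le\lambda_i\langle z^i,\bar z\rangle\le2d_i\qquad\text{for all } i\in I. \tag{4.1}$$

**Step 3.** *(Cut)* Set $g=\text{CUT}(\bar z,\frac1{2C},\frac12)$. Remove from $I$ every $i$ with $f_g(z^i)>0$. Go to step 1.

Step 2 makes the weighted disagreement comparable to the number of conflicts. This is what removes the magnitudes of the candidates from the count of Newton systems. The step does not use $A$, $b$ or $c$.

**THEOREM 4.1**

Step 2 can be carried out in a number of arithmetic operations polynomial in $n$, $K$ and $\log R$. Step 3 removes no $C$-guess, and it multiplies $E$ by at most $1-1/(640C)$.

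### 4.2. A SUM OF AT MOST k MEMBERS IS A GUESS

One could apply LIST to all complementary sums of at most $k$ members. This takes only $O(k\log K)$ Newton systems for fixed $C$, but $K^{O(k)}$ other work. The next algorithm avoids the enumeration. It uses the parameters

$$\ell=\lceil\log_2K\rceil,\qquad \delta=\frac1{96\,Ck\ell},\qquad \theta=\frac1{12\,\ell}, \tag{4.2}$$

and weights $w_i\ge1$. We write $w(F)=\sum_{i\in F}w_i$, and $\Pi$ for the sum of all $K$ weights.

**ALGORITHM SUM** $(z^1,\dots,z^K,C,k)$

**Step 0.** *(Initialize)* Set $w_i=1$ for all $i$.

**Step 1.** *(Begin a phase)* Set $I=\{1,\dots,K\}$ and $h_i=0$ for all $i$.

**Step 2.** *(Cut)* Set $\bar z=\sum_{i\in I}w_iz^i$. If $W(\bar z)=0$, go to step 3. Otherwise:

- Set $g=\text{CUT}(\bar z,\delta,\theta)$, and $f_i=f_g(z^i)$ for $i\in I$.
- Choose $M>0$ to maximize $M\,w(F)$, where $F=\{i\in I:f_i\ge M\}$.
- Add $f_i^-/M$ to $h_i$ for each $i\in I$.
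- Remove $F$ from $I$, and repeat step 2.

**Step 3.** *(End the phase)* Record the set $\bigcup_{i\in I}\operatorname{supp}x^i$. Set $w_i\leftarrow w_i(1+h_i)$ for all $i$. If fewer than $4k\ell$ phases have been completed, go to step 1.

**Step 4.** *(Vote)* Return the set $B$ of indices that lie in more than half of the recorded sets.

A summand of the guess can be removed by mistake, because the test applies only to the whole sum. When this happens, the other summands have sufficiently negative values $f_i$, and their weights rise at the end of the phase.

**THEOREM 4.2**

In every phase of algorithm SUM the following hold.

(i) The total weight $\Pi$ is multiplied by at most $1+1/(8k)$.

(ii) Procedure CUT is called $O(Ck\ell^3\log(nKR))$ times.

(iii) Suppose that $\sum_{i\in S}z^i$ is a $C$-guess of $z^*$. Then either the recorded set separates $z^*$, or $\prod_{i\in S}w_i$ at least doubles.

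Theorems 4.1 and 4.2 are proved in section 7.

## 5. Complexity analysis of the algorithms

**THEOREM 5.1 (Lists)**

Algorithm LIST calls CUT at most $1280\,C\ln K$ times. It therefore solves

$$O\big(C^2\log(2C)\,\log K\big)$$

Newton systems. Its other work is polynomial in $n$, $K$, $C$ and $\log R$. If the list contains a $C$-guess of an optimal pair $z^*$, then the returned set separates $z^*$.

*Proof*

Initially $E<K^2/2$. By theorem 4.1, after $t$ calls we have $E\le\frac12K^2\exp(-t/(640C))$. A further call is made only if $E\ge1$. Hence the number of calls is at most $1+640C\ln(K^2/2)\le1280C\ln K$. Each call uses $O(C\log(2C))$ Newton systems.

A $C$-guess $z^i$ is still live at termination, and it has the same support as $z^*$. Thus $B\supseteq\operatorname{supp}x^*$. Since $E=0$, the support of $s^i$ meets the support of no live $x^j$. So $B$ avoids $\operatorname{supp}s^*$. □

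When the optimal pair is unique, the output can be verified, and the length of the list need not be fixed in advance.

**COROLLARY 5.2 (Description length)**

Fix $C$, and suppose that the optimal pair is unique.

(i) Let $z^1,z^2,\dots$ be a given sequence of candidates, and suppose that $z^i$ is a $C$-guess for an unknown $i$. Then P and D can be solved exactly with $O(\log(i+1))$ Newton systems and $O(\log\log(i+2))$ tests of a basis for optimality.

(ii) Suppose that the program is random, and that a discrete random candidate $Z$ with known distribution is always a $C$-guess for it. Then, without observing $Z$, the program can be solved with an expected number of Newton systems that is $O(1+H(Z))$, where $H$ denotes Shannon entropy.

*Proof*

For $t=0,1,\dots$, run LIST on the first $2^{2^t}$ candidates, and stop when the returned set is an optimal basis. By theorem 5.1 and proposition 2.3(iii), this happens no later than the first $t$ with $2^{2^t}\ge i$. For that $t$ we have $2^t\le2\log_2(i+1)$, and the costs form a geometric series. This proves (i).

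For (ii), order the values of $Z$ by decreasing probability $\pi_i$. Then $i\le1/\pi_i$, and (i) applies. □

In corollary 5.2 the work outside the Newton systems grows polynomially with $i$, and so exponentially with the description length $\log i$. The next theorem removes this cost when the description is a choice of $k$ summands.

**THEOREM 5.3 (Sums)**

Algorithm SUM solves

$$O\big(C^2k^3\,\ell^5\,\log(nKR)\,\log(2Ck\ell)\big)$$

Newton systems, where $\ell=\lceil\log_2K\rceil$. Its other work is polynomial in $n$, $K$, $k$, $C$ and $\log R$. If $\sum_{i\in S}z^i$ is a $C$-guess of an optimal pair $z^*$ for some set $S$ with $|S|\le k$, then the returned set separates $z^*$.

*Proof*

There are $4k\ell$ phases, and each call of CUT uses $O(Ck\ell\log(2Ck\ell))$ Newton systems. The count now follows from theorem 4.2(ii).

Suppose that $t$ of the recorded sets fail to separate $z^*$. Weights never decrease, so theorem 4.2(i) and (iii) give, at termination,

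$$2^t\le\prod_{i\in S}w_i\le\Pi^k\le\big(2^\ell\exp(\ell/2)\big)^k<2^{2k\ell}.$$

Thus more than half of the recorded sets separate $z^*$, and so does the result of the vote. □

We now apply theorem 5.3 to hot and cold starts. Let $\hat z^1,\dots,\hat z^J$ be given candidates, among which we always include $(e,0)$ and $(0,e)$. Say that $z^*$ is a *$k$-splice* of them if $\{1,\dots,n\}$ can be divided into at most $k$ intervals such that, on each interval, either $z^*$ vanishes or

$$t\hat z^i\le z^*\le2t\hat z^i$$

for some $i$ and some $t>0$. Both $i$ and $t$ may change from one interval to the next. The algorithm knows neither them nor the intervals.

**COROLLARY 5.4 (Hot starts)**

Let integers $k,\Lambda\ge1$ be given. Suppose that an optimal pair $z^*$ is a $k$-splice of $\hat z^1,\dots,\hat z^J$, and that all positive entries of $z^*$ and of the $\hat z^i$ lie in $[2^{-\Lambda},2^\Lambda]$. Then a set separating $z^*$ can be found with $O(k^3\Lambda\log^7(nJ\Lambda))$ Newton systems and other work polynomial in $n$, $J$ and $\Lambda$.

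*Proof*

We may assume that $k\le n$. List the restrictions of $2^h\hat z^i$ to every interval, extended by zero, for all $i$ and all integers $|h|\le2\Lambda+2$. Then $K\le Jn^2(4\Lambda+5)$ and $R\le2^{6\Lambda+4}$.

On an interval where $z^*$ does not vanish, $2^{-2\Lambda-1}\le t\le2^{2\Lambda}$. Rounding each $t$ down to a power of two shows that a sum of at most $k$ members of the list is a 4-guess of $z^*$. Apply theorem 5.3. □

**COROLLARY 5.5 (Cold starts)**

Let integers $q,\Lambda\ge1$ be given. Suppose that some optimal pair $z^*$ has its positive entries in $[2^{-\Lambda},2^\Lambda]$, and that $\{1,\dots,n\}$ can be divided into $q$ intervals on each of which $x_j^*-s_j^*$ is monotone in $j$. Then a set separating $z^*$ can be found, with no starting point, using $O(q^3\Lambda^4\log^7(2n\Lambda))$ Newton systems and other work polynomial in $n$ and $\Lambda$.

*Proof*

Classify $x_j^*-s_j^*$ by its sign and, if it is nonzero, by the integer part of the binary logarithm of its absolute value. There are at most $4\Lambda+3$ classes, and a monotone sequence meets each class in one interval of indices. Hence $z^*$ is a $q(4\Lambda+3)$-splice of $(e,0)$ and $(0,e)$. Apply corollary 5.4. □

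Finally, the order $\log K$ in theorem 5.1 cannot be reduced. By a *Newton algorithm* we mean a deterministic algorithm that knows $m$, $n$ and the list, has unlimited computing power, and learns about $(A,b,c)$ only from the answers $(x,s)$ to Newton systems of its choice. LIST and SUM are Newton algorithms.

**THEOREM 5.6 (Lower bound)**

There is an absolute constant $\kappa$ such that, for every integer $h\ge0$, there are $m$, $n$ and a list of at most $\kappa^{h+1}$ candidates with the following property. No Newton algorithm that solves at most $h$ Newton systems finds the optimal partition of every $m\times n$ program for which the list contains a 2-guess of a strictly complementary optimal pair.

Theorem 5.6 is proved in section 8.

## 6. Proof of theorem 3.1

Write $W=W(\bar z)$ and $\varepsilon=\delta/2\le\frac14$. The choice of $\sigma$ gives

$$\langle\tilde z-\bar z,\tilde z\rangle=\sigma\|\tilde z\|_1\le\delta\theta^2W/90. \tag{6.1}$$

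The change of variables $(x,s)\mapsto(\Delta^{-1/2}x,\Delta^{1/2}s)$ preserves signs and the form $\langle\cdot,\cdot\rangle$. We work in the new variables. There $\tilde z=(v,v)$, where $v_j=\sqrt{\tilde x_j\tilde s_j}$, and $\|v\|^2=W(\tilde z)\ge W$.

By proposition 2.1(ii), each $p\in\mathbb R^n$ is the sum of the two components of exactly one element of $\mathcal H$. We write that element as

$$\big(\tfrac12(p+Up),\ \tfrac12(p-Up)\big). \tag{6.2}$$

The map $U$ is linear. The two components are orthogonal by proposition 2.1(i), so $\|Up\|=\|p\|$ and their squared norms add up to $\|p\|^2$.

With $p=\Delta^{-1/2}r$, step 1 of CUT is the iteration

$$p_0=v,\qquad p_{t+1}=v+(1-\varepsilon)|Up_t| .$$

The output $g$ is (6.2) with $p=p_T$. Set $\rho=p_{T+1}-p_T$ and $a=v^Tp=\langle\tilde z,g\rangle$.

The iteration is a contraction with factor $1-\varepsilon$, and $\|p_1-p_0\|\le\|v\|$. Also $(1-\varepsilon)^T\le\varepsilon$ and $p\ge v$. Therefore

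$$p+\rho=v+(1-\varepsilon)|Up|,\qquad\|\rho\|\le\varepsilon\|v\|,\qquad a\ge\|v\|^2\ge W. \tag{6.3}$$

**LEMMA 6.1**

$\langle\tilde z,g^-\rangle\le\frac23\delta a$.

*Proof*

Since $p\ge0$, the negative parts of the two components of $g$ add up to $\frac12(|Up|-p)^+$. By (6.3),

$$(1-\varepsilon)(|Up|-p)=\varepsilon p+\rho-v\le\varepsilon p+|\rho| .$$

Moreover $v^T|\rho|\le\varepsilon\|v\|^2\le\varepsilon a$. Hence

$$\langle\tilde z,g^-\rangle=\tfrac12v^T(|Up|-p)^+\le\frac{\varepsilon a}{1-\varepsilon}\le\tfrac43\varepsilon a=\tfrac23\delta a. \qquad\square$$

**LEMMA 6.2**

If $0\le z'\le\tilde z$, then

$$\langle z',g^+\rangle^2\le\frac{4a^2}{\delta W}\,\langle z',\tilde z\rangle .$$

*Proof*

By (6.3), $\|p-(v-\rho)\|^2=(1-\varepsilon)^2\|p\|^2$. Expanding the left side gives

$$(2\varepsilon-\varepsilon^2)\|p\|^2\le2p^T(v-\rho)\le2a+2\varepsilon\|p\|\|v\|\le2a+\tfrac\varepsilon2\|p\|^2+2\varepsilon a .$$

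Since $\varepsilon\le\frac14$, it follows that $\frac54\varepsilon\|p\|^2\le\frac52a$. Using $a\ge W$, we obtain

$$\|p\|^2\le\frac{4a}{\delta}\le\frac{4a^2}{\delta W}.$$

Write $z'=(x',s')$, so that $0\le x'\le v$ and $0\le s'\le v$. By the Cauchy–Schwarz inequality,

$$\langle z',g^+\rangle^2\le(\|x'\|^2+\|s'\|^2)\|p\|^2\le v^T(x'+s')\,\|p\|^2=\langle z',\tilde z\rangle\|p\|^2. \qquad\square$$

*Proof of theorem 3.1*

Lemma 6.2 with $z'=\tilde z-\bar z$, together with (6.1), gives $\langle\tilde z-\bar z,g^+\rangle\le a/3$. Also $\langle\tilde z,g^+\rangle\ge\langle\tilde z,g\rangle=a$. Hence

$$\Sigma\ge\tfrac23a>0 .$$

Part (i) follows from lemma 6.1, because $\bar z\le\tilde z$.

For $z'$ as in part (ii), lemma 6.2 gives

$$\tfrac49\theta^2a^2\le\frac{4a^2}{\delta W}\langle z',\tilde z\rangle,\qquad\text{that is,}\qquad\langle z',\tilde z\rangle\ge\delta\theta^2W/9 .$$

By (6.1), $\langle z',\tilde z-\bar z\rangle\le\delta\theta^2W/90$. Subtracting yields $\langle z',\bar z\rangle\ge\delta\theta^2W/10$. □

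## 7. Proofs of theorems 4.1 and 4.2

*Proof of theorem 4.1*

We first treat step 2. Put $\lambda_i=0$ at isolated vertices. For an edge $ij$ let $t_{ij}=\lambda_i\lambda_j\langle z^i,z^j\rangle$, so that $\lambda_i\langle z^i,\bar z\rangle=\sum_jt_{ij}$. Define

$$\phi(\lambda)=\sum_{\text{edges }ij}(t_{ij}-1-\ln t_{ij})\ \ge0 .$$

Let $\alpha$ be the smallest positive entry in the list, and start with $\lambda_i=1/(2n\alpha R)$ at all non-isolated vertices. On an edge, $\alpha^2\le\langle z^i,z^j\rangle\le2n\alpha^2R^2$. Hence $(2nR)^{-2}\le t_{ij}\le1$, and $\phi\le2E\ln(2nR)$.

Suppose that (4.1) fails at $i$, so that $u=\sum_jt_{ij}/d_i$ lies outside $[\frac12,2]$. Replacing $\lambda_i$ by $\lambda_i/u$ decreases $\phi$ by

$$d_i(u-1-\ln u)\ge\ln2-\tfrac12>\tfrac16 .$$

So (4.1) holds after at most $12E\ln(2nR)$ such replacements.

Now consider step 3. By proposition 2.2, no $C$-guess is removed. Let $F$ be the removed set, and let $z'=\sum_{i\in F}\lambda_iz^i$. The members of $I\setminus F$ have $f_g(z^i)\le0$. With theorem 3.1(i), this gives

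$$\langle z',g^+\rangle\ge f_g(z')\ge f_g(\bar z)\ge\Sigma-C\cdot\frac{\Sigma}{2C}=\frac\Sigma2 .$$

Summing (4.1) over $I$ gives $2W(\bar z)\ge E$. By (4.1) and theorem 3.1(ii),

$$2\sum_{i\in F}d_i\ge\langle z',\bar z\rangle\ge\frac{W(\bar z)}{80C}\ge\frac{E}{160C}.$$

The number of edges that meet $F$ is at least $\frac12\sum_{i\in F}d_i\ge E/(640C)$. □

*Proof of theorem 4.2*

We argue by induction on the phase. By (i) for the earlier phases, $\Pi\le2^\ell\exp(\ell/2)$ during the current one. Hence $\ln(4\Pi)\le3\ell$.

Consider one call of CUT. Since $C\delta\le\frac12$, theorem 3.1(i) gives

$$\sum_{i\in I}w_if_i\ge\Sigma/2,\qquad\sum_{i\in I}w_if_i^-\le C\langle\bar z,g^-\rangle\le C\delta\Sigma. \tag{7.1}$$

In particular some $f_i$ is positive, and the maximizing $M$ is one of the positive $f_i$. Since $w_i\ge1$, every $f_i$ is at most $\Sigma$.

For $t>0$, the weight of $\{i\in I:f_i\ge t\}$ is at most $\Pi$. By the choice of $M$, it is also at most $Mw(F)/t$. Use the first bound for $t\le\Sigma/(4\Pi)$ and the second for larger $t$:

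$$\frac\Sigma2\le\sum_{i\in I}w_if_i^+=\int_0^\Sigma w(\{i\in I:f_i\ge t\})\,dt\le\frac\Sigma4+Mw(F)\ln(4\Pi).$$

Therefore

$$Mw(F)\ge\frac{\Sigma}{12\ell}=\theta\Sigma. \tag{7.2}$$

(i) By (7.1), (7.2) and (4.2), the call increases $\sum_iw_ih_i$ by at most

$$C\delta\Sigma/M\le12\,C\delta\ell\,w(F)=w(F)/(8k).$$

The sets $F$ removed in one phase are disjoint. So $\sum_iw_ih_i\le\Pi/(8k)$ at the end of the phase.

(ii) Let $z'=\sum_{i\in F}w_iz^i$. By (7.2), $\langle z',g^+\rangle\ge f_g(z')\ge Mw(F)\ge\theta\Sigma$. Theorem 3.1(ii) then gives

$$W(\bar z-z')\le\tfrac12\langle\bar z-z',\bar z\rangle\le\Big(1-\frac{\delta\theta^2}{20}\Big)W(\bar z).$$

Let $\alpha$ again be the smallest positive entry in the list. At the start of the phase $W(\bar z)\le n\Pi^2\alpha^2R^2$, and $W(\bar z)\ge\alpha^2$ whenever it is positive. The number of calls is thus at most

$$1+20\,\delta^{-1}\theta^{-2}\ln(n\Pi^2R^2)=O(Ck\ell^3\log(nKR)).$$

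(iii) Suppose first that $S\subseteq I$ at the end of the phase, and write $\bar z=(\bar x,\bar s)$ for the final sum. Then $\operatorname{supp}x^*\subseteq\operatorname{supp}\bar x$ and $\operatorname{supp}s^*\subseteq\operatorname{supp}\bar s$. The supports of $\bar x$ and $\bar s$ are disjoint, since $W(\bar z)=0$. The recorded set is $\operatorname{supp}\bar x$, so it separates $z^*$.

Otherwise, consider the first call of the phase at which $F$ meets $S$. At that call $S\subseteq I$, and $\sum_{i\in S}f_i\le0$ by proposition 2.2. One of these $f_i$ is at least $M$, so $\sum_{i\in S}f_i^-\ge M$. Hence $\sum_{i\in S}h_i\ge1$ at the end of the phase, and $\prod_{i\in S}(1+h_i)\ge2$. □

## 8. Proof of theorem 5.6

We construct a resisting oracle in the sense of Nemirovski and Yudin [15]. The programs have $b=0$ and $c=0$. With $L=\ker A$, the answer to a Newton system is the unique $(u,v)\in L\times L^\perp$ with $u+\Delta v=r$. Equivalently, $u$ minimizes $(r-u)^T\Delta^{-1}(r-u)$ over $L$.

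For the induction we allow more general *queries* $(\Delta,r)$, in which $\Delta$ is any symmetric positive definite matrix. Let $\nu=150000$.

**LEMMA 8.1**

Let $Q$ be a set of $\nu$ coordinates, and let $(\Delta,r)$ be a query with $r\ne0$. There are nonzero vectors $u,v$ with $u+\Delta v=r$ and $u^Tv=0$, and distinct $i_1,i_2,j_1,j_2\in Q$, such that

$$\min\{u_{i_1},-u_{i_2}\}\ge\|u\|/10,\qquad\min\{v_{j_1},-v_{j_2}\}\ge\|v\|/10 .$$

*Proof*

Let $\Gamma=\Delta(I+\Delta)^{-1}$, where $I$ now denotes the identity matrix. Then $\Gamma$ is symmetric, with eigenvalues in $(0,1)$. Multiplying $\Delta$ by a positive scalar only rescales $v$ in the statement. As that scalar runs from $0$ to $\infty$, the sum $\sum_{i\in Q}\Gamma_{ii}$ moves continuously from $0$ to $\nu$. So we may assume that it equals $\nu/2$. Then at least $\nu/3$ indices in $Q$ have $\Gamma_{ii}\ge\frac14$, and at least $\nu/3$ have $\Gamma_{ii}\le\frac34$.

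Let $p$ be the unit vector in the direction of $(I+\Delta)^{-1}r$. The vector $p$ and each row of $\Gamma$ have norm at most 1, so each has fewer than $10^4$ entries exceeding $0.01$ in absolute value. Since $\nu/3>4\cdot10^4+3$, we can choose, one after another, distinct indices $i_1,i_2$ of the first kind and $j_1,j_2$ of the second kind with the following property: on these four indices, the entries of $p$ and the off-diagonal entries of $\Gamma$ are at most $0.01$ in absolute value.

Set $y=e_{i_1}-e_{i_2}-e_{j_1}+e_{j_2}$, and for $t\ge0$ set

$$u=\Gamma y+tp,\qquad v=-(I-\Gamma)y+tp .$$

Then $u+\Delta v=t(I+\Delta)p$ and $u-v=y$. In particular $4u^Tv=\|u+v\|^2-4$.

At $t=0$ we have $u^Tv=-y^T\Gamma(I-\Gamma)y<0$, and so $\|u+v\|<2$. Increasing $t$ adds $2tp$ to $u+v$. Hence there is a $t\in(0,2]$ with $\|u+v\|=2$. For this $t$ we have $u^Tv=0$ and $\|u\|^2+\|v\|^2=4$.

Each of $u_{i_1},-u_{i_2},v_{j_1},-v_{j_2}$ is at least $0.25-0.03-0.02=0.2$, while $\|u\|\le2$ and $\|v\|\le2$. Finally, $u+\Delta v$ is a positive multiple of $r$, and we rescale $(u,v)$ to make it equal to $r$. □

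Say that a subspace $L$ *fits* a candidate $z$ if $z\le(u^*,v^*)\le2z$ for some $(u^*,v^*)\in L\times L^\perp$.

**LEMMA 8.2**

For each $h\ge0$ and each index set $V$ of size $\nu+4h$, there is a list of at most $2(6\nu)^{4h}$ candidates $(x,s)$ on $V$, all with $0<x+s\le e$, that has the following property. For every deterministic algorithm making at most $h$ queries, there are two subspaces of $\mathbb R^V$ of dimension $2h+1$ that give the same answers, and that fit two members of the list whose $x$-parts have different supports.

*Proof*

For $h=0$, take two indices, say 1 and 2. Use the list $(e_1,e-e_1),(e_2,e-e_2)$ and the subspaces $\mathbb Re_1$ and $\mathbb Re_2$.

Let $h\ge1$. Fix $Q\subseteq V$ of size $\nu$, and set $\eta=1/(400\sqrt{|V|})$. A member of the list is specified by:

- distinct indices $i_1,i_2,j_1,j_2\in Q$;
- values in $\{1,2^{-1},\dots,2^{-5}\}$ for $s_{i_1},s_{i_2},x_{j_1},x_{j_2}$, the complementary entries being zero;
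- on $V'=V\setminus\{i_1,i_2,j_1,j_2\}$, a member of the list for $h-1$ and $V'$, multiplied by $\eta$.

There are at most $2(6\nu)^{4h}$ members.

*The first query.* A query with $r=0$ has answer zero for every subspace. So we may assume that the algorithm makes a first query and that it has $r\ne0$. Answer it with the pair $(u,v)$ of lemma 8.1, and take the four indices from that lemma. Define

$$\bar u=\frac{|v_{j_2}|e_{j_1}+v_{j_1}e_{j_2}}{\|v\|},\qquad\bar v=\frac{|u_{i_2}|e_{i_1}+u_{i_1}e_{i_2}}{\|u\|}.$$

Their nonzero entries lie in $[\frac1{10},1]$, and $\bar u^Tv=\bar v^Tu=0$. For $w\in\mathbb R^{V'}$, extended by zero, define

$$\Phi w=w-\frac{v^Tw}{v_{j_1}}e_{j_1},\qquad\Psi w=w-\frac{u^Tw}{u_{i_1}}e_{i_1},$$

so that $v^T\Phi w=u^T\Psi w=0$. To a subspace $L'$ of $\mathbb R^{V'}$ associate

$$L=\operatorname{span}\{u,\bar u\}+\Phi L' .$$

Inspection of supports shows that $\bar u^T\bar v=\bar u^T\Psi w'=\bar v^T\Phi w=0$ and $(\Phi w)^T\Psi w'=w^Tw'$ for all $w,w'\in\mathbb R^{V'}$. Consequently $L^\perp$ contains $v$, $\bar v$ and $\Psi(L'^\perp)$. In particular, $(u,v)$ is the correct first answer for $L$, whatever $L'$ is.

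*The later queries.* The map $(\alpha,\beta,w)\mapsto\alpha u+\beta\bar u+\Phi w$ is injective on $\mathbb R^2\times\mathbb R^{V'}$. To see this, look at coordinate $i_1$, then at $j_2$, and then at $V'$. Hence $\dim L=\dim L'+2$.

A later query asks for the minimizer over $L$ of a strictly convex quadratic function. Minimizing first over $\alpha$ and $\beta$ leaves a strictly convex quadratic function of $w$ that does not depend on $L'$. So the query can be answered by one query to $L'$. The rest of the algorithm is therefore an algorithm that makes at most $h-1$ queries to $L'$. The induction hypothesis gives two subspaces $L'$ that it cannot distinguish. The two associated subspaces $L$ then give the same answers to all queries.

*The fit.* Suppose that $L'$ fits the listed candidate $z'$ by means of $(u',v')$. Then $\|u'\|\le2\sqrt{|V|}$ and $\|v'\|\le2\sqrt{|V|}$. Set

$$u^*=\bar u+\eta\Phi u'\in L,\qquad v^*=\bar v+\eta\Psi v'\in L^\perp .$$

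On $V'$ this pair equals $\eta(u',v')$. By lemma 8.1,

$$\eta\,|v^Tu'|/v_{j_1}\le10\eta\|u'\|\le\tfrac1{20},$$

and the same bound holds for $\eta\,|u^Tv'|/u_{i_1}$. Hence $u^*_{j_1},u^*_{j_2},v^*_{i_1},v^*_{i_2}$ lie in $[\frac1{20},\frac{21}{20}]$, and the complementary entries vanish. Rounding these four numbers down to powers of two gives a member of the list that $L$ fits. The $x$-parts of the two members obtained in this way have different supports on $V'$. □

*Proof of theorem 5.6*

Take $\kappa=(6\nu)^4$, $n=\nu+4h$, $m=n-2h-1$, and the list of lemma 8.2. Given a Newton algorithm, realize each of the two subspaces as $\ker A$, with $b=0$ and $c=0$. In each program, $(u^*,v^*)$ is a strictly complementary optimal pair, and the fitted candidate is a 2-guess of it. The two optimal partitions differ, but the algorithm returns the same output for both. □

## 9. Discussion

### 9.1. HOT AND COLD STARTS

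In the analysis of [6], a single wrongly guessed index can make $\delta_1$, and with it the iteration bound, very large. In corollary 5.4 a wrong index costs at most two additional intervals, and the size of the error enters only through the logarithmic range $\Lambda$. An entire block of variables that is wrong by a common factor costs the same. So does a block on which a different stored solution should have been used. The start may therefore be far from the solution in every norm, and may misclassify a constant fraction of the indices.

The same measure applies to cold starts. If $q$ is bounded and $\Lambda=O(\log n)$, corollary 5.5 gives a number of Newton systems polylogarithmic in $n$. Such profiles are what one expects from a discretized control problem with few switching times, when the variables are ordered by component and then by time. The hypothesis has to be checked for each class of problems. It concerns the solution only, and places no condition on the matrix $A$.

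### 9.2. WHAT IS NOT PROVED

When the optimal pair is not unique, the algorithms give the optimal value, and the optimal partition if the guessed pair is strictly complementary. They do not produce a nonnegative point of the optimal face. That remaining task is a feasibility problem. Without such a point, the correctness of the output rests on the assumption that a guess is present.

The bound of theorem 5.3 is cubic in $k$, while enumeration attains $O(k\log K)$ Newton systems for fixed $C$. We do not know whether a bound linear in $k$ is possible with polynomial work.

Theorem 5.6 concerns deterministic algorithms, and its instances are degenerate. It says nothing about methods that read the entries of $A$. Finally, we have not analyzed the effect of rounding errors in the Newton systems.

## References

[1] D. Bertsimas and B. Stellato, The voice of optimization, Machine Learning 110(2021)249–277.

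[2] A. Blum and V. Srinivas, Competitive strategies to use "warm start" algorithms with predictions, arXiv:2405.03661 (2024).

[3] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, Mathematical Programming 153(2015)687–713.

[4] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM 42(1995)488–499.

[5] M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii, Algorithms with prediction portfolios, arXiv:2210.12438 (2022).

[6] R.M. Freund, An infeasible-start algorithm for linear programming whose complexity depends on the distance from the starting point to the optimal solution, Annals of Operations Research 62(1996)29–57.

[7] A.J. Goldman and A.W. Tucker, Theory of linear programming, in: *Linear Inequalities and Related Systems*, eds. H.W. Kuhn and A.W. Tucker (Princeton University Press, 1956) pp. 53–97.

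[8] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[9] Y.T. Lee and A. Sidford, Solving linear programs with Sqrt(rank) linear system solves, arXiv:1910.08033 (2019).

[10] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[11] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16(1979)964–979.

[12] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Machine Learning 2(1988)285–318.

[13] S. Misra, L. Roald and Y. Ng, Learning for constrained optimization: Identifying optimal active constraint sets, INFORMS Journal on Computing 34(2022)463–480.

[14] S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, Mathematical Programming 67(1994)109–119.

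[15] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[16] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, Mathematical Programming 40(1988)59–93.

[17] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, Annals of Mathematical Statistics 35(1964)876–879.

[18] Y. Ye, M.J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19(1994)53–67.

[19] E.A. Yıldırım and S.J. Wright, Warm-start strategies in interior-point methods for linear programming, SIAM Journal on Optimization 12(2002)782–810.
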